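# On the Computational Limits of Robust Goodness-of-Fit Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein's method allows a model to be checked against data without its normalizing constant, and robust Stein tests aim to do so in the presence of outliers. We determine how much contamination any efficient test can absorb for two standard families of unnormalized models in dimension $d$: Gaussian–Bernoulli restricted Boltzmann machines and bounded-degree Ising models. Without contamination, both testing problems can be solved in polynomial time. Without a computational constraint, both admit a constant fraction of outliers. We show that these two properties can be combined below a critical interaction strength, but that above it the tolerance of polynomial-time tests is $d^{-1/2+o(1)}$ unless $\mathrm{NP}=\mathrm{RP}$. The hardness persists in Huber's problem of deciding between two given models at total variation distance almost one. Existing tests based on kernel Stein discrepancy (KSD) balls miss the optimal tolerance by a factor of about $\sqrt d$, whatever the kernel. We propose a trimmed KSD test that attains it in both regimes.

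## 1. Introduction

A goodness-of-fit (GOF) test asks whether observations from a distribution $Q$ are compatible with a model $P$. When $P$ is known only up to a constant, tests based on the kernel Stein discrepancy (KSD; Chwialkowski et al., 2016; Liu et al., 2016) are attractive because they require neither normalizing $P$ nor sampling from it. Both of these tasks are NP-hard for many common models.

Since a few outliers should not disqualify an otherwise correct model, Liu and Briol (2025) proposed a robust KSD test. It accepts every $Q$ in a KSD ball around $P$, with the radius chosen so that the ball contains all mixtures $(1-\epsilon)P+\epsilon R$. They pointed out that the ball also contains many unintended distributions. They also asked whether their test is optimal, in particular against a specified alternative as in Huber (1965).

Statistical optimality is not the relevant benchmark for this question. Huber's optimal test clips a likelihood ratio, and the clipping levels depend on the normalizing constants that Stein's method is meant to avoid. The real question is *how much robustness remains available to a test that runs in polynomial time*.

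We answer it for two benchmark families of the Stein literature, each with an interaction strength $\beta$ and a critical value $\beta_c$. Table 1 collects the results.

1. In Section 3, we prove that for every $\beta>\beta_c$ and $\eta>0$, no polynomial-time test tolerates contamination $d^{-1/2+\eta}$ unless $\mathrm{NP}=\mathrm{RP}$. This is our main result. It covers all algorithms with full access to the model parameters and any polynomial number of observations. We also show that KSD-ball tests fail much earlier, for every kernel.
2. In Section 4, we replace the KSD ball by a reweighting of the sample. The resulting test is calibrated in finite samples and consistent against every distribution outside Huber's neighborhood. It tolerates constant contamination when $\beta<\beta_c$, and contamination of order $(d\log d)^{-1/2}$ for every $\beta$.

| Goodness-of-fit test | $\beta<\beta_c$ | $\beta>\beta_c$ | Result |
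|---|---|---|---|
| Unlimited computation | constant | constant | Section 2.3 |
| KSD ball, any kernel (Boltzmann machines) | $O(d^{-1/2})$ | $O(d^{-1})$ | Proposition 1 |
| Trimmed KSD | constant | $\Omega((d\log d)^{-1/2})$ | Corollary 5 |
| Best polynomial-time test, if $\mathrm{NP}\ne\mathrm{RP}$ | constant | $d^{-1/2+o(1)}$ | Theorem 2, Corollary 5 |

*Table 1: Tolerable contamination against alternatives at a fixed total variation distance.*

## 2. Background

We write $\mathrm{TV}$ for total variation distance, $\nu(f)=\int f\,d\nu$, and $Q_n$ for the empirical measure of independent observations $\mathbb X_n=(X_1,\dots,X_n)$ from $Q$. Positive constants $c,C$ may change from line to line and never depend on $d$, $n$ or $\epsilon$.

### 2.1 The Kernel Stein Discrepancy

A *Stein feature map* for $P$ is a Hilbert-space-valued function $\xi$ with $\mathbb E_P\xi(X)=0$ whose kernel $u_P(x,y)=\langle\xi(x),\xi(y)\rangle$ can be computed from an unnormalized density. The associated KSD is
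$$D(\nu,P)=\|\mathbb E_\nu\xi(X)\|=\Big(\iint u_P\,d\nu\,d\nu\Big)^{1/2}.$$
On $\mathbb R^d$, the Langevin construction takes a scalar kernel $k$ and the score $s=\nabla\log p$, and sets $\xi(x)=s(x)k(x,\cdot)+\nabla_xk(x,\cdot)$. For discrete analogues, see Yang et al. (2018) and Shi et al. (2022).

### 2.2 Two Families of Unnormalized Models

A testing problem is specified by a family $\mathcal F_d$ of pairs $(P,P')$, each consisting of a model and a possible alternative.

**Restricted Boltzmann machines (RBMs).** A Gaussian–Bernoulli RBM has density
$$p(x)\propto\exp\big(b^\top x-\|x\|^2/2\big)\prod_{j=1}^d\cosh\big((W^\top x+b')_j\big),\qquad x\in\mathbb R^d.$$
The family $\mathcal R_d(\beta)$ consists of pairs of RBMs with $\|W\|_{\rm op}\le\beta$ that differ only in the visible bias $b$. Its critical value is $\beta_c=1$, below which all these densities are strongly log-concave.

**Ising models.** An Ising model has mass function
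$$P(x)\propto\exp\Big(\sum_{i<j}J_{ij}x_ix_j+\sum_ih_ix_i\Big),\qquad x\in\{\pm1\}^d,$$
where $J$ is symmetric with zero diagonal. For fixed $\Delta\ge3$, the family $\mathcal I_d(\Delta,\beta)$ consists of all pairs of such models with $|J_{ij}|,|h_i|\le\beta$ and interaction graphs of maximum degree at most $\Delta$. The two graphs may differ. The critical value is the tree uniqueness threshold, defined by $(\Delta-1)\tanh\beta_c=1$.

Throughout, $\mathcal F_d$ denotes either family. When running times are discussed, parameters are rational and real observations are read to polynomially many bits.

### 2.3 Tolerance to Contamination

Huber's neighborhood of $P$ is
$$\mathcal P(P;\epsilon)=\{(1-\epsilon)P+\epsilon R:\ R\text{ a probability measure}\}=\{Q:\ Q\ge(1-\epsilon)P\}.$$
A test that never rejects is calibrated on this set, so we measure robustness jointly with power.

**Definition 1 (Tolerance).** Fix $\delta\in(0,1)$. A test *tolerates* $\epsilon=\epsilon_d$ on $\mathcal F_d$ if, for all large $d$, given the parameters of $P$ and $\mathrm{poly}(d)$ observations, it rejects

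- with probability at most $1/3$ whenever $Q\in\mathcal P(P;\epsilon)$;
- with probability at least $2/3$ whenever $Q\in\mathcal P(P';\epsilon)$, $(P,P')\in\mathcal F_d$ and $\mathrm{TV}(P,P')\ge\delta$.

With unlimited computation, $\epsilon=\delta/4$ is tolerable at every $\beta$, by the argument of Yatracos (1985). The sets $\{p'>p\}$ are halfspaces in the sufficient statistics, so their VC dimension is $O(d^2)$. With $O(d^2/\delta^2)$ observations, it suffices to reject when $|Q_n(A)-P(A)|>\delta/2$ for one such set $A$.

Without contamination, both problems can be solved in polynomial time at every $\beta$ (see Corollary 5). Earlier hardness results for testing Ising models therefore concern other problems. Bezáková et al. (2020) need $\beta\Delta$ to be at least logarithmic in $d$, and Blanca et al. (2023) allow unrestricted alternatives. Feng et al. (2025) show that approximating the distance between two given Ising models is hard beyond uniqueness, whereas below that distance is promised to be almost one. On the algorithmic side, Diakonikolas et al. (2021) learn Ising models under constant contamination when Dobrushin's condition holds.

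## 3. The Limits of Efficient Robust Testing

We first consider existing robust KSD tests, and then arbitrary polynomial-time tests.

### 3.1 KSD-Ball Tests Have Low Tolerance for Every Kernel

Let $\tau_\infty=\sup_xu_P(x,x)$. The smallest KSD ball containing $\mathcal P(P;\epsilon)$ has radius $\epsilon\tau_\infty^{1/2}$ (Liu and Briol, 2025, Section 4.2). A test calibrated on this ball has only trivial power inside it. The next result, proved in Appendix A.1, shows that the ball contains distant alternatives.

**Proposition 1.** *Fix $\delta\in(0,1)$. There are a constant $C$ and, for all large $d$, a pair $(P,P')\in\mathcal R_d(\beta)$ with $\mathrm{TV}(P,P')\ge\delta$ such that the following holds. Let $k$ be any bounded scalar kernel with bounded continuous first and mixed second derivatives, possibly depending on $P$ and $P'$. Then the Langevin KSD satisfies $D(P',P)\le\epsilon\tau_\infty^{1/2}$ whenever $\epsilon\ge Cd^{-1/2}$. If $\beta>1$, this holds whenever $\epsilon\ge C/d$.*

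### 3.2 No Efficient Test Tolerates Much More Than $d^{-1/2}$

Our main result concerns a problem that is easier than Definition 1 in three ways: the alternative is given, it is uncontaminated, and it is almost singular with respect to the model. The proof is in Appendix A.2.

**Theorem 2.** *Let $\mathcal F_d$ be either family, with $\beta>\beta_c$, and let $\eta\in(0,1/2)$. There is $c>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm solves the following problem with success probability $2/3$ for all large $d$. The input is a pair $(P,P')\in\mathcal F_d$ with*
$$\mathrm{TV}(P,P')\ge1-\exp(-d^c),$$
*together with access to independent observations from $Q$. The task is to decide between*
$$H_0:\ Q\in\mathcal P\big(P;d^{-1/2+\eta}\big)\qquad\text{and}\qquad H_1:\ Q=P'.$$
*In particular, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time test tolerates $d^{-1/2+\eta}$ on $\mathcal F_d$, for any $\delta\in(0,1)$.*

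**Remark 1 (Origin of the exponent).** Above $\beta_c$, a model can have many modes whose separation is about $\sqrt d$ times their width. A parameter change of Euclidean size slightly above $d^{-1/2}$ can then move almost all the mass to another mode. Within each mode it changes the density by a factor $1\pm\epsilon$, which contamination can imitate. A test is left with a sample from one mode and must decide under which model that mode dominates. This is a combinatorial optimization problem.

**Remark 2 (Connection to blindness).** Score-based methods are insensitive to the weights of separated modes (Wenliang and Kanagawa, 2020; Koehler et al., 2023). For clean data from our two families, polynomially many observations overcome this weakness. Theorem 2 shows that under contamination every efficient method shares it, at every polynomial sample size.

## 4. A Trimmed KSD Test with Optimal Tolerance

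### 4.1 The Test

We have $Q\in\mathcal P(P;\epsilon)$ exactly when $P$ can be obtained by removing a fraction $\epsilon$ of the mass of $Q$ and renormalizing. This suggests minimizing the KSD over all such removals. Suppose $\mathbb E_P\|\xi(X)\|^2\le\Lambda d$ for a known $\Lambda\ge1$.

> **Algorithm 1 (Trimmed KSD test).** *Input:* data $\mathbb X_n$, model $P$, contamination bound $\epsilon$, level $\alpha$.
>
> 1. Set $n_0=\big\lceil(1-\epsilon)n-\sqrt{n\log(2/\alpha)/2}\,\big\rceil$. Accept if $n_0<1$.
> 2. Compute
> $$D_\epsilon^2(\mathbb X_n)=\min\Big\{\sum_{i,j}w_iw_j\,u_P(X_i,X_j):\ \sum_iw_i=1,\ \ 0\le w_i\le1/n_0\Big\}.$$
> 3. Reject if $D_\epsilon^2(\mathbb X_n)>2\Lambda d/(\alpha n_0)$.

Step 2 is a convex quadratic program. All results below remain valid if its value is underestimated by at most the threshold in Step 3, so finite precision suffices.

Trimming as a way of testing contamination neighborhoods goes back to Álvarez-Esteban et al. (2008). Inouzhe (2026) studies a trimmed maximum mean discrepancy in the two-sample setting. Minimizing a KSD over uncapped weights is the black-box importance sampling of Liu and Lee (2017). What is new here is the optimality of the capped version.

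### 4.2 Choosing the Kernel

**Continuous models.** Let $p\in C^2$ be positive with $\|\nabla s\|_{\rm op}\le L$, where $L\ge1$. RBMs satisfy this with $L=\max(1,\beta^2)$. Let $\xi_0$ be the Langevin feature map of the tilted kernel $w(x)w(x-y)w(y)$, where $w(x)=(1+\|x\|^2)^{-1/2}$. We use
$$\xi=\big(\xi_0,\ s,\ d^{-1/2}(ss^\top+\nabla s)\big),\qquad\Lambda=14L^2.\tag{1}$$
This amounts to adding $1+s(x)^\top s(y)/d$ to the base kernel.

**Binary models.** For positive $P$ on $\{\pm1\}^d$, let $r_i(x)=x_i-\mathbb E_P[X_i\mid X_{-i}=x_{-i}]$ and $\chi_S(x)=\prod_{j\in S}x_j$. We use
$$\xi=\big(d^{-|S|/2}\,r_i\chi_S\big)_{i\in[d],\,S\subseteq[d]\setminus\{i\}},\qquad\Lambda=3.\tag{2}$$
The Stein kernel is $u_P(x,y)=\sum_ir_i(x)r_i(y)\prod_{j\ne i}(1+x_jy_j/d)$.

The following result, proved in Appendix A.3, shows that the test targets exactly Huber's neighborhood.

**Theorem 3.** *Let $\epsilon\in[0,1)$, and let $P$ and $\xi$ be as in (1) or (2).*

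1. *(Calibration) For every $n$ and every $Q\in\mathcal P(P;\epsilon)$, Algorithm 1 rejects with probability at most $\alpha$.*
2. *(Consistency) For every $Q\notin\mathcal P(P;\epsilon)$, it almost surely rejects for all large $n$.*

### 4.3 The Trimmed Test Matches the Lower Bound

For two Ising models with parameters $(J,h)$ and $(J',h')$, define
$$\rho_i=|h_i-h_i'|+\sum_j|J_{ij}-J'_{ij}|,\qquad\rho(P,P')=\Big(\sum_i\rho_i^2\Big)^{1/2}.$$
For a continuous pair with $p'(x)\propto p(x)e^{v^\top x}$, define $\rho(P,P')=\|v\|$. In these distances, the resolution of the test does not depend on the dimension.

**Theorem 4.** *Suppose that either*

1. *$P$ is as in (1), $p'(x)\propto p(x)e^{v^\top x}$, and $n\ge Cd^2/(\alpha\epsilon^2)$; or*
2. *$(P,P')\in\mathcal I_d(\Delta,\beta)$ and $n\ge Cd^{\Delta+4}/(\alpha\epsilon^2)$.*

*If $0<\epsilon\le c$ and $\rho(P,P')\ge C\epsilon\sqrt{\log(1/\epsilon)}$, then Algorithm 1 rejects with probability at least $1-\alpha$ under every $Q\in\mathcal P(P';\epsilon)$. The constants depend only on $L$, or on $(\Delta,\beta)$.*

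The proof, in Appendix A.4, uses a principle from robust mean estimation (Diakonikolas et al., 2016): outliers cannot move a mean far without inflating a variance. That principle requires a reference variance, which is normally an intractable expectation under $P$. A second-order Stein identity supplies it from the sample.

Converting to total variation gives the following, proved in Appendix A.5.

**Corollary 5.** *For $(P,P')\in\mathcal F_d$, the separation condition of Theorem 4 holds whenever*
$$\mathrm{TV}(P,P')\ge\begin{cases}C\epsilon\sqrt{\log(1/\epsilon)}&\text{if }\beta<\beta_c,\\ C\epsilon\sqrt{d\log(1/\epsilon)}&\text{for any }\beta.\end{cases}$$
*Hence, for fixed $\delta$, Algorithm 1 tolerates a positive constant when $\beta<\beta_c$, and $c/\sqrt{d\log d}$ for every $\beta$, in polynomial time.*

Together with Theorem 2, this identifies both the location of the transition and the exponent $1/2$ beyond it.

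## 5. Conclusion and Discussion

For the two families studied here, Stein's method removes the need for a normalizing constant when the data are clean. Beyond the critical interaction strength, it continues to do so up to contamination of about $d^{-1/2}$, and no efficient method goes polynomially further unless $\mathrm{NP}=\mathrm{RP}$. For RBMs, this splits the conservativeness of KSD-ball tests into two factors of about $\sqrt d$. Trimming removes one, and the other is computational.

Several questions remain. First, we have not settled the case $\beta=\beta_c$ or the factor $d^{o(1)}$, and the sample sizes in Theorem 4 are not optimized. Second, Corollary 5 gives tolerance of about $\delta/\sqrt d$ as $\delta\to0$, and Theorem 2 does not show that this dependence on $\delta$ is optimal. Finally, Theorem 2 is a worst-case statement, and particular strongly interacting models may admit more tolerant tests.

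## Appendix A. Proofs of Theoretical Results

### A.1 Proof of Proposition 1

We first record a one-dimensional RBM that is also used later. For $\beta'>1$, let
$$\pi_N(t)\propto e^{-t^2/2}\cosh(\beta't/\sqrt N)^N=e^{-N\psi(t/\sqrt N)},\qquad\psi(y)=y^2/2-\log\cosh(\beta'y).$$
It has $N$ hidden units, and its weight matrix has norm $\beta'$.

On $[0,\infty)$, the function $\psi'$ is strictly convex, with $\psi'(0)=0$, $\psi''(0)<0$ and $\psi'(y)/y\to1$. So $\psi$ has a unique minimizer $y_*>0$ there, and $\psi''(y_*)>0$. Since also $\psi''\le1$,
$$c(y-y_*)^2\le\psi(y)-\psi(y_*)\le(y-y_*)^2/2\qquad(y\ge0).$$
Consequently, for any $t_*$ within distance one of $y_*\sqrt N$,
$$\pi_N\big(\big||t|-t_*\big|>u\big)\le Ce^{-cu^2}\qquad(u\ge0).\tag{3}$$

*Proof of Proposition 1.* Start from a product law whose last $d-1$ coordinates are standard normal. Its first coordinate is standard normal if $\beta\le1$, and has law $\pi_d$ with $\beta'=\beta$ otherwise. Let $a$ be the mean of $|X_1|$, so that $a\ge c$ and $a\ge c\sqrt d$ in the respective cases.

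Let $P$ and $P'$ have visible biases $-te_1$ and $te_1$, where $t=C/a$. By symmetry and Jensen's inequality, $P(X_1>0)=P'(X_1<0)\le e^{-ta}$. Thus $\mathrm{TV}(P,P')\ge\delta$ for large $C$.

Let $\bar k=\mathbb E_{P'}k(X,\cdot)$, and let $\xi_i$ be the $i$-th component of the Langevin feature map of $P$. The two scores differ by $2te_1$, so integration by parts gives
$$D(P',P)=2t\|\bar k\|,\qquad\mathbb E_{P'}[X_i\xi_i(X)]=-\bar k\quad(i\ge2).$$
By Cauchy–Schwarz, $\|\bar k\|^2\le\mathbb E_{P'}\|\xi_i(X)\|^2$ for each $i\ge2$. Summing yields $(d-1)\|\bar k\|^2\le\tau_\infty$. Therefore $D(P',P)\le2t\,(d-1)^{-1/2}\tau_\infty^{1/2}$, which proves both claims. ∎

### A.2 Proof of Theorem 2 and Related Preliminary Results

*Overview of proof.* We encode a quadratic function on $\{0,1\}^m$ in the weights of $2^m$ modes, while changing the shape of each mode by only a factor $1\pm\epsilon$. Using phases as Boolean variables follows Sly (2010), and mean-field gadgets near a spectral threshold appear in Galanis et al. (2024). Letting a known phase compete with a hidden optimum follows Bezáková et al. (2020). The additional requirement here is accuracy within each mode at nearly the central limit scale.

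- Appendix A.2.1 deduces the theorem from Lemma 6.
- Appendix A.2.2 proves Lemma 6 for RBMs.
- Appendix A.2.3 constructs an Ising gadget with the required accuracy for every $\beta>\beta_c$.
- Appendix A.2.4 uses this gadget to prove Lemma 6 for Ising models.

For large $m$, set
$$N=(2m)^{2A},\qquad d=2mN,\qquad\epsilon=d^{-1/2+\eta},$$
where $A$ is a sufficiently large fixed integer. Exponents hidden in $m^{O(1)}$ do not depend on $A$. Such factors can therefore be made smaller than any of the finitely many fixed positive powers of $N$ that occur below. In particular,
$$m^{O(1)}N^{-1/2+\eta/2}=o(\epsilon).\tag{4}$$

**Lemma 6 (Encoding).** *Let $\beta>\beta_c$. Let $f_0,f_1$ be multilinear quadratic polynomials on $\{0,1\}^m$ with integer coefficients of absolute value at most $4m^2$, such that $f_0(0)=f_1(0)=0$ and $f_0-f_1$ is linear. A randomized polynomial-time algorithm outputs $(P_0,P_1)\in\mathcal F_d$ of the form $P_j\propto e^{V_j}P_*$. With probability $1-o(1)$, there are a map $z$ into $\{0,1\}^m$, a set $G$ and a number $K\ge2m$ such that:*

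*(a) $z(X)$ is uniform under $P_*$. In polynomial time, one can sample $P_*(\cdot\mid z=0)$ to any inverse-polynomial accuracy and evaluate $V_1$ up to an additive constant.*

*(b) $|V_j(x)-Kf_j(z(x))|\le\epsilon/4$ for $x\in G$ and $j=0,1$.*

*(c) $\int_{G^c}(1+e^{V_j})\,dP_*\le4^{-m}$ for $j=0,1$.*

#### A.2.1 Proof of Theorem 2

*Step 1: two instances.* For $j=0,1$, consider the question whether a graph $(U_j,E_j)$ has an independent set of size $k_j$. Introduce a Boolean variable for each vertex and two switches $y_0,y_1$. Add unused variables until the total number $m$ is large and at least $\max_jk_j$. Define
$$q_j=y_j\Big(\sum_{a\in U_j}z_a-k_j+1\Big)-\sum_{\{a,b\}\in E_j}z_az_b,\qquad f_j=(m+1)(q_0+q_1-my_{1-j})-|z|,$$
where $|z|$ is the sum of all $m$ variables. These polynomials satisfy the assumptions of Lemma 6.

A vertex set $S$ spanning $e(S)$ edges contains an independent set of size at least $|S|-e(S)$. Also, $q_{1-j}-my_{1-j}\le0$ everywhere. It follows that:

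- if instance $j$ is negative, then $f_j(z)\le-1$ for every $z\ne0$;
- if instance $j$ is positive, then $f_j(z)\ge1$ for some $z$.

*Step 2: the models.* Apply Lemma 6 and put $G_0=G\cap\{z=0\}$. By (a) and (c), each set $G\cap\{z=z'\}$ has $P_*$-measure at least $2^{-m-1}$. If instance $j$ is negative, then (b) and (c) give
$$P_j(G_0^c)\le\frac{e^{-K+1}+4^{-m}}{e^{-1}2^{-m-1}}\le C2^{-m}.\tag{5}$$
If it is positive, then
$$P_j(G_0)\le\frac{e}{e^{K-1}2^{-m-1}}\le C2^{-m}.$$
Hence, when exactly one instance is positive, $\mathrm{TV}(P_0,P_1)\ge1-C2^{-m}\ge1-\exp(-d^c)$.

*Step 3: the data.* Let $Q=P_1(\cdot\mid G_0)$. To sample $Q$, draw a reference point $x'$ and proposals $x$ from $P_*(\cdot\mid z=0)$. Accept $x$ with probability $\min\{1,e^{V_1(x)-V_1(x')-1}\}$. Each draw lies in $G_0$ except with probability $2^{-m}$. When $x,x'\in G_0$, the exponential lies in $[e^{-2},1]$. Polynomially many observations from $Q$ can thus be simulated in polynomial time with total variation error $o(1)$.

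On $G_0$ we have $|V_1-V_0|\le\epsilon/2$, so $Q\ge e^{-\epsilon}P_0(\cdot\mid G_0)$. Therefore
$$Q=(1-\epsilon)P_0(\cdot\mid G_0)+\epsilon R$$
for some probability measure $R$. By (5), if instance 0 is negative, then $Q$ is within $C2^{-m}$ of an element of $\mathcal P(P_0;\epsilon)$. If instance 1 is negative, then $Q$ is within $C2^{-m}$ of $P_1$.

These errors are negligible over $\mathrm{poly}(d)=\mathrm{poly}(m)$ observations. An algorithm as in the theorem, run on $(P_0,P_1)$, therefore identifies the positive instance with probability $2/3-o(1)$ whenever exactly one is positive. Independent repetition makes the error exponentially small. On all other inputs, we stop it at its polynomial time bound and select an instance arbitrarily if needed.

*Step 4: from selection to decision.* We use the self-reduction argument of Selman (1979). Fix a vertex $v$. An instance with target $k$ is positive if and only if one of two smaller instances is positive: delete $v$ and keep target $k$, or delete $v$ and its neighbors and use target $k-1$.

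Repeatedly move to the instance selected in Step 3, until the graph is empty or the target is zero. Accept only in the latter case. A negative instance is never accepted. A positive instance remains positive with high probability, since either exactly one successor is positive or both are. Thus Independent Set belongs to RP. ∎

#### A.2.2 Proof of Lemma 6 for RBMs

Fix a rational $\beta'\in(1,\beta)$ and a rational $t_*$ as in (3). Let
$$P_*=\pi_N^{\otimes m}\otimes\mathcal N(0,1)^{\otimes(d-m)},\qquad z_a(x)=\mathbf 1\{x_a<0\},\qquad\hat z_a(x)=\tfrac12(1-x_a/t_*).$$
The law $\pi_N$ is a symmetric mixture of $N+1$ Gaussians with explicit weights. Taking absolute values of the first $m$ coordinates samples $P_*(\cdot\mid z=0)$. This gives the sampling part of (a).

Set $K=2m$. For Boolean arguments,
$$z_az_b=\big|z_a+z_b-\tfrac32\big|+z_a+z_b-\tfrac32,\qquad-z_az_b=\big|z_a-z_b-\tfrac12\big|-z_b-\tfrac12.$$
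So $Kf_j$ is an affine function plus at most $m^2$ terms $|\ell(z)|$, where each $\ell$ is affine and $|\ell|\ge K/2$ on the cube. These terms are the same for $j=0,1$.

Replace each $|\ell|$ by $\log(2\cosh\ell)$, which changes it by at most $e^{-K}$ on the cube. Call the resulting $m^{O(1)}$-Lipschitz function $\Phi_j:\mathbb R^m\to\mathbb R$, and set $V_j=\Phi_j\circ\hat z$.

Then $P_0,P_1$ are RBMs that differ only in the visible bias. They have at most $mN+m^2\le d$ nontrivial hidden units. Their weight matrix has norm at most $\beta'+m^{O(1)}N^{-1/2}\le\beta$.

Let $Z=\max_{a\le m}\big||x_a|-t_*\big|$ and $G=\{Z\le N^{\eta/2}\}$. Since $|\hat z_a-z_a|\le CZ/\sqrt N$, property (b) follows from (4). Moreover, $V_j\le m^{O(1)}+Z$ everywhere. By (3), the integral in (c) is at most $\exp(m^{O(1)}-cN^\eta)\le4^{-m}$. ∎

#### A.2.3 A Ferromagnet with Concentrated Magnetization

**Lemma 7.** *Suppose $(\Delta-1)\tanh\beta>1$ and $\eta\in(0,1/2)$. There are a constant $c>0$ and a randomized polynomial-time algorithm that, given a large even perfect square $N$, outputs a graph $H$ on $N$ vertices with maximum degree at most $\Delta$, a set $T$ of vertices of degree $\Delta-1$, and a rational $\beta'\in(0,\beta]$. With probability $1-o(1)$, we have $|T|\ge cN$ and the following holds for some $\mu\in[c,1]$. Under the Ising model on $H$ with all couplings equal to $\beta'$ and no field, the magnetization $M=|T|^{-1}\sum_{v\in T}x_v$ satisfies*
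$$\Pr\big(\big||M|-\mu\big|>N^{-1/2+\eta/2}\big)\le\exp(-N^c).$$

*Proof.* We call the vertices of $T$ terminals. Steps 2 and 3 adapt exploration and sprinkling arguments from percolation (Krivelevich and Sudakov, 2013; Alon et al., 2004). Step 4 combines a random choice of temperature with a monotone comparison in the spirit of Newman (1980).

*Step 1: the graph.* Choose a rational $\beta_0<\beta$ and constants $p,b$ with
$$\frac1{\Delta-1}<p<\tanh\beta_0,\qquad\frac12<b<\Delta-2,\qquad p(1+b)>1.$$
Fix $b'\in(b,\Delta-2)$, and write $\partial S$ for the set of edges leaving $S$. For some $\gamma>0$, a uniformly random $\Delta$-regular graph $H_0$ satisfies, with probability $1-o(1)$,
$$|\partial S|\ge b'|S|\ \text{ if }|S|\le\gamma N,\qquad|\partial S|\ge\gamma|S|\ \text{ if }|S|\le N/2$$
(Hoory et al., 2006, Theorem 4.16; Bollobás, 1988). Such a graph can be sampled in polynomial time through the configuration model.

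Fix an integer $r\ge\max\{(b'-b)^{-1},2\gamma^{-2}\}$. Greedily choose a maximal set of edges at pairwise distance greater than $2r$. Delete these edges to obtain $H$, and let $T$ be their endpoints. Maximality gives $|T|\ge cN$.

A connected set $S$ meets at most $\max(1,|S|/r)$ deleted edges. Indeed, if it meets several, choose an endpoint in $S$ of each. The radius-$r$ balls around these endpoints are disjoint, and each contains at least $r$ vertices of $S$. In particular, at most $N/r$ edges are deleted. Hence $H$ has two properties.

- **(H1)** Every connected $S$ with $|S|\le\gamma N$ has $|\partial S|\ge\max(1,b|S|-1)$.
- **(H2)** Any two disjoint sets of size at least $\gamma N$ are joined by at least $\gamma^2N/4$ edge-disjoint paths of length at most $r'=2\Delta/\gamma^2$.

The lower bound $1$ in (H1) is clear for $|S|=1$ and follows from $b>1/2$ otherwise. For (H2), every separating cut retains at least $\gamma^2N/2$ edges. Menger's theorem gives that many edge-disjoint paths, and at most $\gamma^2N/4$ of them can be longer than $r'$.

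*Step 2: no clusters of intermediate size.* Let $\beta'\in[\beta_0,\beta]$ and $\theta=\log(e^{2\beta'}-1)$. The random-cluster measure on edge sets $\omega$ of $H$ is
$$\phi_\theta(\omega)\propto e^{\theta|\omega|}\,2^{\mathrm{cl}(\omega)},$$
where $\mathrm{cl}(\omega)$ counts connected components. It satisfies the FKG inequality, and assigning independent uniform signs to its clusters produces the Ising model (Grimmett, 2006).

We use the representation $\omega=\zeta\cup\zeta'$ of Grimmett and Janson (2009). Here, with $t=\tanh\beta'$, the set $\zeta$ is a subgraph with all degrees even, drawn with probability proportional to $t^{|\zeta|}$, and $\zeta'$ is independent Bernoulli$(t)$ percolation. To verify this, note that $\omega$ has $2^{|\omega|-N+\mathrm{cl}(\omega)}$ even subgraphs and that $2t/(1-t)=e^\theta$.

Let $\ell=\lceil N^a\rceil$, where $a=\min\{\eta/8,1/(4r')\}$. Write $\zeta'=\zeta_1\cup\zeta_2$ as a union of independent percolations, with $\zeta_2$ of parameter $\ell^{-2}$. For large $N$, the parameter of $\zeta_1$ exceeds $p$. Put $\omega_1=\zeta\cup\zeta_1$.

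Given $\zeta$, in each of $\omega_1$ and $\omega$ the edges are independently open with probability at least $p$. Explore the cluster of a vertex by repeatedly querying a new edge from a discovered vertex to an undiscovered one. The answers can be coupled to dominate an i.i.d. Bernoulli$(p)$ sequence.

Suppose the cluster has size $j\le\gamma N$. Then the exploration has $j-1$ successes and queries every boundary edge. By (H1), it makes at least $t_j=\max\{j,\lceil(1+b)j-2\rceil\}$ queries. So the event $E_j$ occurs that the i.i.d. sequence has at most $j-1$ successes among its first $t_j$ terms.

We have $\Pr(E_j)<1$ for every $j$. Since $p(1+b)>1$, Hoeffding's inequality gives $\Pr(E_j)\le Ce^{-cj}$. Therefore, except with probability $CNe^{-c\ell}$, neither $\omega_1$ nor $\omega$ has a cluster of size in $[\ell,\gamma N]$. Moreover, Harris's inequality gives, for every vertex $v$,
$$\phi_\theta(\text{the cluster of }v\text{ has size}\ge\ell)\ \ge\ \prod_{j\ge1}\big(1-\Pr(E_j)\big)\ =:\ c_0>0.\tag{6}$$

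*Step 3: at most one large cluster.* Call a cluster large if its size is at least $\ell$. On the event above, $\omega_1$ has at most $1/\gamma$ large clusters. By (H2), $\zeta_2$ joins them all, except with probability
$$\gamma^{-2}\big(1-\ell^{-2r'}\big)^{\gamma^2N/4}\le Ce^{-c\sqrt N}.$$
By Chernoff's bound, $|\zeta_2|\le\Delta N/\ell^2$ except with probability $e^{-c\sqrt N}$.

Opening one edge increases the number of vertices in large clusters by at most $2\ell$. Passing from $\omega_1$ to $\omega$ thus adds at most $2\Delta N/\ell<\gamma N$ such vertices. Every large cluster of $\omega$ has more than $\gamma N$ vertices, so it contains a large cluster of $\omega_1$. Hence $\omega$ has at most one large cluster, except with probability $\exp(-N^c)$.

*Step 4: concentration at a random temperature.* Let $Y(\omega)$ count the terminals in large clusters. Both $Y$ and $2\ell|\omega|-Y$ are increasing functions of $\omega$.

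Put $u=N^{-1/2}$, and choose $\beta'$ uniformly from $(\beta_0+u\mathbb Z)\cap[\beta_0,\beta]$. Since $d\theta/d\beta'>2$, the corresponding intervals $[\theta-u,\theta+u]$ are disjoint, and there are at least $c\sqrt N$ of them. The function $e(\theta)=\phi_\theta(|\omega|)$ is nondecreasing with values in $[0,\Delta N/2]$. By Markov's inequality, with probability $1-O(1/\ell)$ over $\beta'$,
$$e(\theta+u)-e(\theta-u)\le\ell\sqrt N.\tag{7}$$

Fix such a $\beta'$. For $|\lambda|\le\lambda_0:=u/(2\ell)$, let $\phi^\lambda\propto e^{\lambda Y}\phi_\theta$. Its density is increasing with respect to $\phi_{\theta-u}$ and decreasing with respect to $\phi_{\theta+u}$. By FKG, these measures are stochastically ordered:
$$\phi_{\theta-u}\preceq\phi^\lambda\preceq\phi_{\theta+u}.$$
Apply this first to $Y$ and then to $2\ell|\omega|-Y$. With (7), we obtain
$$|\phi^\lambda(Y)-\phi_\theta(Y)|\le\phi_{\theta+u}(Y)-\phi_{\theta-u}(Y)\le2\ell^2\sqrt N.$$
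The difference $\phi^\lambda(Y)-\phi_\theta(Y)$ is the derivative in $\lambda$ of the centered log-moment generating function of $Y$. That function is therefore at most $2\lambda_0\ell^2\sqrt N=\ell$ at $\pm\lambda_0$. Chernoff's bound gives
$$\phi_\theta\big(|Y-\phi_\theta(Y)|>4\ell^2\sqrt N\big)\le2e^{-\ell}.$$

*Step 5: spins.* When there is at most one large cluster, $\sum_{v\in T}x_v$ equals $\pm Y$ plus a sum of independent signs whose squared weights total at most $\ell N$. By Hoeffding's inequality, the latter sum exceeds $\ell\sqrt N$ in absolute value with probability at most $2e^{-\ell/2}$.

Set $\mu=\phi_\theta(Y)/|T|$, which is at least $c_0$ by (6). Except with probability $\exp(-N^c)$,
$$\big||M|-\mu\big|\le5\ell^2\sqrt N/|T|\le N^{-1/2+\eta/2}.\qquad∎$$

#### A.2.4 Proof of Lemma 6 for Ising Models

Let $P_*$ consist of $m+1$ independent copies of the model in Lemma 7, indexed by $a=0,\dots,m$, together with free spins that bring the dimension to $d$. Let $M_a$ be the magnetization of copy $a$. Let $\sigma_a$ be its sign, with ties resolved by a fixed spin of that copy. By symmetry, the $\sigma_a$ are independent and uniform. Define $z_a=(1-\sigma_0\sigma_a)/2$ for $a=1,\dots,m$.

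A zero-field ferromagnetic Ising model on any graph can be sampled to inverse-polynomial total variation error in polynomial time (Jerrum and Sinclair, 1993; Randall and Wilson, 1999). Sample the copies and flip those with $\sigma_a\ne\sigma_0$. This gives the sampling part of (a).

In each copy, independently order the terminals at random and form $m$ disjoint groups of size $n_1=\lfloor|T|/m\rfloor$, one for each other copy. For $a<b$, match the two corresponding groups in order. Let $S_{ab}(x)$ be the average of $x_vx_{v'}$ over the $n_1$ matched pairs. Put $t=N^{-1/2+\eta/2}$. For each fixed $x$,
$$\Pr\big(|S_{ab}-M_aM_b|>3t\big)\le6e^{-n_1t^2/2},$$
where the probability is over the orderings. To see this, apply Hoeffding's inequality for sampling without replacement to the group in copy $b$. Then condition on that group, and apply it separately to the positions in copy $a$ matched with $+1$ and with $-1$.

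Let
$$G=\{|S_{ab}-\mu^2\sigma_a\sigma_b|\le5t\text{ for all }a<b\}.$$
We have $n_1t^2\ge cN^\eta/m\ge N^{\eta/2}$. Average the last bound over $x\sim P_*$, and apply Markov's inequality and Lemma 7. With probability $1-o(1)$ over the orderings, $P_*(G^c)\le\exp(-N^c)$, where $c$ does not depend on $A$.

Since $z_az_b=(1-\sigma_0\sigma_a-\sigma_0\sigma_b+\sigma_a\sigma_b)/4$ and $f_j(0)=0$, we can write
$$f_j(z)=\sum_{a<b}F^j_{ab}(\sigma_a\sigma_b-1)$$
with explicit coefficients of size $m^{O(1)}$. Let $K'=O(m)$ be an integer with $K'c_0^2\ge2m$, and define
$$V_j=K'\sum_{a<b}F^j_{ab}(S_{ab}-\mu^2),\qquad K=K'\mu^2.$$
The number $\mu$ enters $V_j$ only through an additive constant, so the algorithm need not know it.

Each terminal receives at most one new edge, whose coupling has size $m^{O(1)}/N\le\beta$. Thus $(P_0,P_1)\in\mathcal I_d(\Delta,\beta)$. Property (b) follows from (4). Property (c) follows from $|V_j|\le m^{O(1)}$ and the bound on $P_*(G^c)$. ∎

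### A.3 Proof of Theorem 3

We first verify the required properties of the feature maps.

**Lemma 8.** *The maps (1) and (2) satisfy $\mathbb E_P\xi=0$ and $\mathbb E_P\|\xi\|^2\le\Lambda d$. In both cases, $D\ge D_0$ for a KSD $D_0$ with a bounded continuous Stein kernel, such that $D_0(\nu,P)=0$ implies $\nu=P$.*

*Proof.* For (2), $r_i$ has conditional mean zero given $X_{-i}$ and variance at most one. So $\mathbb E_P\xi=0$ and $\mathbb E_P\|\xi\|^2\le d(1+1/d)^{d-1}\le3d$. Take $D_0=D$. If $D(\nu,P)=0$, then $r_i$ is $\nu$-orthogonal to every function of $x_{-i}$. Hence $\nu(x)/P(x)$ is invariant under every single-spin flip, and $\nu=P$.

For (1) and a unit vector $e$, we have $p(x+te)\ge p(x)\exp(te^\top s(x)-Lt^2/2)$. Integrating gives the known bound (Negrea, 2022)
$$\mathbb E_P\exp(te^\top s)\le e^{Lt^2/2}.\tag{8}$$
All moments of $s$ are therefore finite. Integration by parts gives $\mathbb E_P\xi=0$, $\mathbb E_Ps_i^2\le L$ and $\mathbb E_Ps_i^4=-3\mathbb E_P[s_i^2\partial_is_i]\le3L^2$. Also,
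$$\|\xi_0\|^2=\|ws+\nabla w\|^2+dw^2\le2\|s\|^2+2+d.$$
Together these imply $\mathbb E_P\|\xi\|^2\le14L^2d$.

Let $D_0$ be the KSD of $\xi_0$. Its Stein kernel is bounded because $ws$ is bounded. In Fourier variables, $D_0^2(\nu,P)$ is the integral of the squared transform of $(ws+\nabla w)\nu-\nabla(w\nu)$ against the spectral measure of the inverse multiquadric kernel. The transform is continuous and the spectral measure has full support. So $D_0(\nu,P)=0$ forces $\nabla\nu=s\nu$ in the sense of distributions. This means $\nabla(\nu/p)=0$, and hence $\nu=P$. ∎

*Calibration.* Generate the data from an i.i.d. stream with law $P$, an outlier stream, and independent Bernoulli$(\epsilon)$ labels. By Hoeffding's inequality, at least $n_0$ observations are clean with probability at least $1-\alpha/2$. On this event, the empirical measure $\pi$ of the first $n_0$ points of the clean stream is feasible in Algorithm 1. Unconditionally, $\mathbb ED^2(\pi,P)\le\Lambda d/n_0$. Markov's inequality completes the proof.

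*Consistency.* Almost surely, $Q_n\to Q$ weakly. Suppose the test accepts along a subsequence, with minimizing measures $\nu_n\le(n/n_0)Q_n$. These measures are tight, and any weak limit $\nu$ satisfies $\nu\le Q/(1-\epsilon)$. Since $D_0(\nu_n,P)\to0$, Lemma 8 gives $\nu=P$. Hence $Q\in\mathcal P(P;\epsilon)$. ∎

### A.4 Proof of Theorem 4

Both cases follow from one lemma.

**Lemma 9.** *Let $\kappa,M\ge1$ and $\rho>0$. Suppose there are functions $g=g_0+g_1$ and $\Gamma$ such that:*

*(i) $|\nu(g)|$ and $|\nu(g^2-\Gamma)|$ are at most $MD(\nu,P)$ for every finitely supported probability measure $\nu$;*

*(ii) $\mathbb E_{P'}e^{tg_0}\le e^{\kappa t^2/2}$ for all real $t$, $|g_1|\le\rho$, and $\mathbb E_{P'}g_1\ge\rho/\kappa$;*

*(iii) $|\Gamma|\le\kappa$ and $\mathbb E_{P'}(g^2-\Gamma)\ge0$.*

*There are $c,C$ depending only on $\kappa$ with the following property. If $\epsilon\le c$, $\rho\ge C\epsilon\sqrt{\log(1/\epsilon)}$ and $n\ge CM^2\Lambda d/(\alpha\epsilon^2)$, then Algorithm 1 rejects with probability at least $1-\alpha$ under every $Q\in\mathcal P(P';\epsilon)$.*

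*Proof.* The bound on $n$ gives $n_0\ge(1-2\epsilon)n$. Let $\pi$ be the empirical measure of the first $n_0$ points of the clean stream, now drawn from $P'$. It is feasible with probability at least $1-\alpha/2$.

Set $t_0=2\kappa\log(1/\epsilon)$. By (ii), $\mathbb E_{P'}g_0=0$, $\mathbb E_{P'}g_0^4\le C$ and $\mathbb E_{P'}(g_0^2-t_0)_+\le4\kappa\epsilon$. By Chebyshev's inequality, with probability at least $1-\alpha/2$,
$$\pi(g)\ge\frac\rho\kappa-\epsilon(1+\rho),\qquad\pi(g^2-\Gamma)\ge-\epsilon(1+\rho^2),\qquad\pi\big((g_0^2-t_0)_+\big)\le C\epsilon.\tag{9}$$

Suppose both events hold and the test accepts. Then some feasible $\nu$ satisfies $MD(\nu,P)\le\epsilon$. Write the Jordan decomposition $\nu-\pi=\nu_+-\nu_-$, so that $\nu_-\le\pi$. Both $\nu$ and $\pi$ are bounded by $(n/n_0)Q_n$, so $\nu_+$ and $\nu_-$ have mass at most $n/n_0-1\le4\epsilon$.

Put $B^2=\rho^2+\log(1/\epsilon)$. The last bound in (9) gives $\nu_-(g^2)\le C\epsilon B^2$. By (i), (iii) and the middle bound in (9),
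$$\nu_+(g^2)=\nu(g^2-\Gamma)-\pi(g^2-\Gamma)+\nu_-(g^2)+\nu_+(\Gamma)-\nu_-(\Gamma)\le C\epsilon B^2.$$
Cauchy–Schwarz now gives $|\nu_\pm(g)|\le C\epsilon B$. Therefore
$$\frac\rho\kappa-\epsilon(1+\rho)\le\pi(g)=\nu(g)-\nu_+(g)+\nu_-(g)\le C\epsilon\Big(\rho+\sqrt{\log(1/\epsilon)}\Big).$$
For suitable constants, this contradicts the assumptions on $\epsilon$ and $\rho$. ∎

*Case 1.* Let $\rho=\|v\|$ and $e=v/\rho$. The score of $P'$ is $s+v$. Take
$$g=-e^\top s,\qquad g_0=-e^\top(s+v),\qquad g_1=\rho,\qquad\Gamma=-e^\top(\nabla s)e.$$
Since $g^2-\Gamma=e^\top(ss^\top+\nabla s)e$, condition (i) holds with $M=\sqrt d$. Condition (ii) follows from (8) applied to $P'$. Integration by parts gives $\mathbb E_{P'}g_0^2=\mathbb E_{P'}\Gamma$, so $\mathbb E_{P'}(g^2-\Gamma)=\rho^2$. Lemma 9 applies with $\kappa=L$.

*Case 2.* The union of the two graphs has degree at most $2\Delta$, so it can be properly colored with $2\Delta+1$ colors. Some color class $I$ satisfies
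$$\rho^2:=\sum_{i\in I}\rho_i^2\ge\frac{\rho(P,P')^2}{2\Delta+1}.$$
Let $\ell_i(x)=h_i+\sum_jJ_{ij}x_j$, and define $\ell_i'$ likewise. Put $a_i=\ell_i'-\ell_i$, so that $\|a_i\|_\infty=\rho_i$, and note that $r_i=x_i-\tanh\ell_i$. Take
$$g=\frac1\rho\sum_{i\in I}r_ia_i,\qquad g_1=\frac1\rho\sum_{i\in I}(\tanh\ell_i'-\tanh\ell_i)a_i,\qquad\Gamma=\frac1{\rho^2}\sum_{i\in I}r_i^2a_i^2,$$
and $g_0=g-g_1$.

Under $P'$, conditionally on the spins outside $I$, the functions $\ell_i,\ell_i'$ for $i\in I$ are fixed and the spins in $I$ are independent with means $\tanh\ell_i'$. Hoeffding's lemma gives $\mathbb E_{P'}e^{tg_0}\le e^{t^2/2}$. Since local fields are bounded by $(\Delta+1)\beta$,
$$ca_i^2\le(\tanh\ell_i'-\tanh\ell_i)a_i\le a_i^2.\tag{10}$$
Each $a_i$ depends on at most $2\Delta$ spins, and every configuration of these has $P'$-probability at least $c$. Thus $\mathbb E_{P'}a_i^2\ge c\rho_i^2$, and (ii) follows.

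Clearly $0\le\Gamma\le4$. Moreover,
$$g^2-\Gamma=\rho^{-2}\sum_{i\ne j\in I}r_ia_i\,r_ja_j.$$
By conditional independence and (10), each term has nonnegative mean under $P'$. This proves (iii).

For (i), suppose each $F_i$ has Fourier degree at most $\Delta+2$ and does not depend on $x_i$. By (2), Cauchy–Schwarz and Parseval's identity,
$$\Big|\nu\Big(\sum_ir_iF_i\Big)\Big|\le d^{(\Delta+2)/2}\Big(\sum_i\|F_i\|_\infty^2\Big)^{1/2}D(\nu,P).$$
Both $g$ and $g^2-\Gamma$ have this form, with $F_i=a_i/\rho$ and $F_i=\rho^{-2}a_i\sum_{j\in I\setminus\{i\}}r_ja_j$ respectively, for $i\in I$. In both cases $\sum_i\|F_i\|_\infty^2\le4d$. Lemma 9 applies with $M=2d^{(\Delta+3)/2}$. ∎

### A.5 Proof of Corollary 5

It suffices to show that $\mathrm{TV}(P,P')\le C\sqrt d\,\rho(P,P')$ always, and that $\mathrm{TV}(P,P')\le C\rho(P,P')$ when $\beta<\beta_c$.

*RBMs.* An RBM is a mixture of the laws $\mathcal N(b+Wy,I)$ over $y\in\{\pm1\}^d$. Its covariance is therefore at most $(1+\beta^2d)I$, for every $b$. If $\beta<1$, then $-\nabla s\succeq(1-\beta^2)I$, and the Brascamp–Lieb inequality improves the bound to $(1-\beta^2)^{-1}I$. The covariance is the Hessian of the log-normalizing constant as a function of $b$. A uniform covariance bound $\lambda I$ thus gives $\mathrm{KL}(P'\|P)\le\lambda\|v\|^2/2$, and Pinsker's inequality proves both claims.

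*Ising models.* The two energies differ by at most $\sum_i\rho_i$. Hence $|\log(P'/P)|\le2\sqrt d\,\rho(P,P')$, which gives the first claim.

For the second, we use the recursion of Weitz (2006). Consider the model on $U\subseteq[d]$ with couplings $J$ and arbitrary fields $g$. Let $\lambda_i$ be half the log-odds of spin $i$. Switching the effect of $x_i$ on the other spins one at a time gives
$$\lambda_i=g_i+\sum_{j\in U\setminus\{i\}}F\big(J_{ij},\lambda^{(j)}\big),\qquad F(J,\lambda)=\operatorname{artanh}(\tanh J\tanh\lambda).$$
Here $\lambda^{(j)}$ is half the log-odds of spin $j$ in the model on $U\setminus\{i\}$ whose field at $l$ is $g_l+J_{il}$ for $l<j$, $g_j$ for $l=j$, and $g_l-J_{il}$ for $l>j$.

Compare this with a model with couplings $J'$ and fields $g'$ such that
$$|g_l-g_l'|+\sum_{j\in U}|J_{lj}-J'_{lj}|\le\rho_l\qquad(l\in U).\tag{11}$$
The recursion preserves (11), and
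$$|F(J,\lambda)-F(J',\lambda')|\le|J-J'|+\tanh|J|\,|\lambda-\lambda'|.$$
Induction on $|U|$ bounds $|\lambda_i-\lambda_i'|$ by a sum over the self-avoiding walks from $i$ within $U$ in the graph of $P$, including the walk of length zero. A walk of length $q$ ending at $j$ contributes $(\tanh\beta)^q\rho_j$. Hence
$$|\lambda_i-\lambda_i'|\le\sum_j\Pi_{ij}\rho_j,$$
where $\Pi_{ij}$ sums $(\tanh\beta)^q$ over all self-avoiding walks from $i$ to $j$ in that graph.

The matrix $\Pi$ is symmetric. When $(\Delta-1)\tanh\beta<1$, its row sums are bounded, so $\|\Pi\|_{\rm op}\le C$. Conditioning $P$ and $P'$ on the same values of $x_1,\dots,x_{i-1}$ produces models satisfying (11). Two spins with half log-odds $\lambda,\lambda'$ have KL divergence at most $(\lambda-\lambda')^2/2$. By the chain rule,
$$\mathrm{KL}(P'\|P)\le\frac12\sum_i\Big(\sum_j\Pi_{ij}\rho_j\Big)^2\le C\rho(P,P')^2.$$
Pinsker's inequality completes the proof. ∎
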